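\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mech}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Utility Bound for Private\\
Reinforcement Learning in Population Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Yang-Zhao and Ng (2024), which bounds the change in the optimal value function of a population process when its states are privatized by the projected Laplace mechanism. We give a self-contained proof of about a page. Beyond the Bellman equation, it rests on one inequality for nearest points and one union bound on the noise. The proof gives the stated rate under the original assumptions, with explicit constants. The original argument absorbs two model-dependent factors into its $\bigO$-notation. One of these disappears, and the other enters only through its logarithm.
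\end{abstract}

\section{Introduction}

A Reinforcement Learning (RL) agent that manages an epidemic acts on statistics computed from sensitive records. Differential Privacy (DP) \citep{dmns} can be enforced by perturbing each statistic before the agent sees it, and one then wants to know how much the control problem has changed.

\citet{yn} study this question for histograms of $N$ individuals over $K$ statuses, each released with privacy parameter $\epsilon$. Their main result (Theorem~3; all numbering refers to the arXiv version) compares the optimal value functions of the true and privatized problems:
\begin{equation}\label{eq:target}
\norm{Q^*-\tilde Q^*}_\infty \le \bigO\left(\sqrt K\exp\Big(-\frac{\epsilon}{2\sqrt{2K}}\Big)+K\exp\big(-\sqrt N\epsilon\big)+\frac{K^{3/2}}{\sqrt N}\right).
\end{equation}
The purpose of this paper is to prove \eqref{eq:target} by simpler means.

\subsection{Related Work}

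The only earlier proof of \eqref{eq:target} that we know is in \citet[Appendix~B]{yn}. After applying the Simulation Lemma, it separates the error due to privatizing the next state from the error due to privatizing the current state. The first error is treated with the Bretagnolle--Huber inequality, a KL-divergence estimate, and an integral of the Laplace density over a cell of the projection. The second needs a tail bound obtained through an auxiliary projection onto the continuous simplex, a lemma on convolutions, a reversal of the mechanism's kernel, and a split into near and far states at a tuned radius. We keep their separation into two errors, and their idea of controlling the first by the probability that the mechanism returns its input. We use none of the tools just listed for either error.

The MDP induced by treating observations as states goes back to \citet{sjj}; see \citet{ky} for a general convergence theory. Bounding a loss of value by an expected state error is also a known strategy. It is used by \citet{ksy} for quantized states and by \citet{bmno} for certainty equivalent policies.

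Our ingredients are classical, and we derive each where it is needed. The Bellman step is a form of the Simulation Lemma of \citet{ks}. The nearest-point inequality is the ``basic inequality'' of least squares \citep{vdg}, and the union bound is the usual accuracy guarantee for Laplace noise \citep{dr}. The logarithmic cost of conditioning on a rare event is familiar from maximal inequalities and from bounds on selection bias \citep{rz}.

\subsection{Contributions}

Two questions guide the paper.
\begin{enumerate}
\item How much must one know about the privacy mechanism in order to prove \eqref{eq:target}?
\item What does the implied constant depend on?
\end{enumerate}

For the first, very little is needed. The output of the mechanism is at least as close to the noisy histogram as the true state is, and this bounds both errors in terms of the largest noise coordinate (Lemma~\ref{lem:proj}). The remaining obstacle is that we must condition on the \emph{output} of the mechanism. We do so by following the noise instead of the hidden state. The noise has an exponential tail whatever the state is, so the inequality $\Pa(A\mid E)\le\Pa(A)/\Pa(E)$ is enough.

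For the second, the original proof multiplies the last two terms of \eqref{eq:target} by a factor $HC_{\max}$, recalled in \S\ref{sec:constant}. Theorem~\ref{thm:main} replaces this factor by at most $1+\log H$ and drops the middle term. Example~\ref{ex:rare} shows that the dependence on $H$ cannot be removed altogether.

\section{Preliminaries}

\subsection{Reinforcement Learning and Markov Decision Processes}

Let $M=(\St,\A,P,r,\gamma)$ be a finite Markov Decision Process (MDP) with rewards in $[0,r_{\max}]$, where $r_{\max}>0$, and discount factor $\gamma\in[0,1)$. We write $P_{sa}=P(\cdot\mid s,a)$, and $P_{sa}f$ for the mean of $f:\St\to\R$ under $P_{sa}$. The optimal value functions satisfy
\[
Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_a Q^*(s,a),\qquad 0\le V^*\le \frac{r_{\max}}{1-\gamma}.
\]

\subsection{The Projected Laplace Mechanism}

The states are the normalized histograms
\[
\St=\big\{s\in\{0,1/N,\dots,1\}^K : s_1+\dots+s_K=1\big\}.
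\]
We take $K\ge2$, since for $K=1$ there is one state and no error. On input $x\in\St$, the projected Laplace mechanism draws $\eta\in\R^K$ with independent Laplace coordinates of scale $2/(N\epsilon)$. It returns a point $\Mech(x)\in\St$ nearest to $x+\eta$ in $\ell_2$, with ties broken by any fixed rule. Its kernel $P_\Mech(s\mid x)=\Pa(\Mech(x)=s)$ is positive because the noise has full support. Since $\Pa(\abs{\eta_i}\ge t)=e^{-N\epsilon t/2}$, a union bound gives
\begin{equation}\label{eq:tail}
\Pa(\norm{\eta}_\infty\ge t)\le Ke^{-N\epsilon t/2}\qquad(t\ge0).
\end{equation}

\section{Problem Setting}

\subsection{Model}

We adopt the model and assumptions of \citet[\S4.2]{yn}. The agent sees only privatized states and gathers data with a stationary behaviour policy $\pi$.

\begin{assumption}\label{ass:erg}
$M$ is ergodic.
\end{assumption}
\begin{assumption}\label{ass:lip}
There is $L>0$ with $\norm{P_{sa}-P_{xa}}_1\le L\norm{s-x}_1$ for all $s,x\in\St$ and $a\in\A$.
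\end{assumption}
\begin{assumption}\label{ass:pol}
In each state, $\pi$ gives positive probability to each action.
\end{assumption}

Let $\nu_\pi(\cdot\mid a)$ be the long-run distribution of the true state given the action $a$. The distribution of the privatized state $s$, and the posterior of the true state $x$, are
\begin{equation}\label{eq:bayes}
\tilde\nu_\pi(s\mid a)=\sum_{x}\nu_\pi(x\mid a)P_\Mech(s\mid x),
\qquad
\nu_\pi(x\mid s,a)=\frac{\nu_\pi(x\mid a)P_\Mech(s\mid x)}{\tilde\nu_\pi(s\mid a)}.
\end{equation}
The privatized MDP $\tilde M=(\St,\A,\tilde P,r,\gamma)$ has transitions
\begin{equation}\label{eq:Ptilde}
\tilde P(s'\mid s,a)=\sum_{x}\nu_\pi(x\mid s,a)\sum_{y}P(y\mid x,a)P_\Mech(s'\mid y)
\end{equation}
and optimal value functions $\tilde Q^*$ and $\tilde V^*$. Assumptions~\ref{ass:erg} and~\ref{ass:pol} serve only to define $\nu_\pi(\cdot\mid a)$, and our proof works with any distribution in its place.

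\subsection{Formalizing the Implied Constant}\label{sec:constant}

Besides $\gamma$, $r_{\max}$ and $L$, the $\bigO$-notation in \eqref{eq:target} absorbs the product of
\[
H=\max_{x,s,a}\frac{\nu_\pi(x\mid a)}{\tilde\nu_\pi(s\mid a)}
\qquad\text{and}\qquad
C_{\max}=\max_{x,s}\frac{P_\Mech(s\mid x)}{P_\Mech(x\mid s)};
\]
see the treatment of ``Term (two)'' in \citet[Appendix~B.3]{yn}. Both numbers are finite and at least $1$. They can vary with $N$, $K$ and $\epsilon$, so we keep all constants explicit. The following example, which the proof does not use, shows that \eqref{eq:target} cannot hold with a constant depending only on $\gamma$, $r_{\max}$ and $L$.

\begin{example}[Rarely visited states]\label{ex:rare}
Fix $N$, $\epsilon$ and $\gamma>0$. Take $K=2$ and a single action, identify a state with its first coordinate $z$, and let $r(z)=z$. With probability $\rho\in(0,1)$ the next state is uniform. Otherwise it is $1$ with probability $z/2$ and $0$ with probability $1-z/2$. All three assumptions hold, with $L=1/2$.

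The mean of the next state is $((1-\rho)z+\rho)/2$. Hence the stationary mean is $\rho/(1+\rho)$, and $Q^*$ is affine with slope $1/(1-\gamma(1-\rho)/2)$. As $\rho\to0$, the stationary distribution concentrates at $0$. Since $P_\Mech$ is positive, so does every posterior in \eqref{eq:bayes}. All rows of $\tilde P$ therefore have the same limit, and $\tilde Q^*(1)-\tilde Q^*(0)\to1$. But $Q^*(1)-Q^*(0)\to1/(1-\gamma/2)\ge1+\gamma/2$. Thus $\liminf_{\rho\to0}\norm{Q^*-\tilde Q^*}_\infty\ge\gamma/4$, however large $N$ and $\epsilon$ are.
\end{example}

\section{Utility Analysis}

All that we need about the projection is the following deterministic fact, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:proj}
For every $x\in\St$ and every value of the noise $\eta$,
\begin{enumerate}
\item[(a)] $\Mech(x)=x$ if $\norm{\eta}_\infty<1/(2N)$;
\item[(b)] $\norm{\Mech(x)-x}_1\le2K\norm{\eta}_\infty$.
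\end{enumerate}
\end{lemma}

It leads to an explicit form of the utility bound.

\begin{theorem}\label{thm:main}
Let $B=\gamma r_{\max}/(1-\gamma)^2$. Under Assumptions~\ref{ass:erg}--\ref{ass:pol}, for all $N\ge1$, $K\ge2$ and $\epsilon>0$,
\begin{align}
\norm{Q^*-\tilde Q^*}_\infty
&\le B\min\left\{1,\;Ke^{-\epsilon/4}+\frac{2LK}{N\epsilon}\log\big(eKH\abs{\St}\big)\right\}\label{eq:sharp}\\
&\le 2B\left[\sqrt K\exp\Big(-\frac{\epsilon}{2\sqrt{2K}}\Big)+L\Big(1+\frac{\log H}{K\sqrt N}\Big)\frac{K^{3/2}}{\sqrt N}\right].\label{eq:main}
\end{align}
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}[Proof sketch]
The Bellman equation reduces the claim to a comparison of single transitions. By Lemma~\ref{lem:proj}(a) and \eqref{eq:tail}, privatization alters the next state with probability at most $Ke^{-\epsilon/4}$. By Lemma~\ref{lem:proj}(b), the true current state is within $2K\norm{\eta}_\infty$ of the observed one. Each observation has probability at least $1/(H\abs{\St})$, so conditioning on it multiplies the bound \eqref{eq:tail} by at most $H\abs{\St}$. Integrating this tail gives \eqref{eq:sharp}, and \eqref{eq:main} follows by arithmetic. Appendix~\ref{app:theorem} carries out these steps in full.
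\end{proof}

Since $1+\log H\le H\le HC_{\max}$, the bound \eqref{eq:main} is at least as strong as the original term by term, up to absolute constants. Its first term involves neither $H$ nor $C_{\max}$. It also gives \eqref{eq:target} with a constant depending only on $\gamma$, $r_{\max}$ and $L$ for all models with $H\le e^{K\sqrt N}$. If $K$, $L$ and $\epsilon$ are fixed and $H$ is polynomial in $N$, then \eqref{eq:sharp} improves the $N^{-1/2}$ term to $(\log N)/N$.

\section{Limitations and Future Work}

Like the original theorem, ours compares two MDPs and does not say how quickly either can be learned. Its first term does not decrease with $N$, and \eqref{eq:sharp} improves on the trivial bound $B$ only if the per-step budget satisfies $\epsilon>4\log K$. We also do not estimate $H$ for any particular epidemic model. Such an estimate could be quite crude and still be useful, since only $\log H$ enters.

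\subsection*{Impact Statement}
This paper changes the analysis of an existing mechanism. The mechanism and its privacy guarantee are unaffected.

\begin{thebibliography}{10}

\bibitem[Bozkurt et~al.(2026)]{bmno}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Sub-optimality bounds for certainty equivalent policies in partially observed systems.
arXiv:2602.02814, 2026.

\bibitem[Dwork et~al.(2006)]{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[Dwork and Roth(2014)]{dr}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Kara et~al.(2023)]{ksy}
A.~D. Kara, N.~Saldi, and S.~Y\"uksel.
Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity.
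\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2111.06781.

\bibitem[Kara and Y\"uksel(2023)]{ky}
A.~D. Kara and S.~Y\"uksel.
Q-learning for stochastic control under general information structures and non-Markovian environments.
arXiv:2311.00123, 2023.

\bibitem[Kearns and Singh(2002)]{ks}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 2002.

\bibitem[Russo and Zou(2016)]{rz}
D.~Russo and J.~Zou.
Controlling bias in adaptive data analysis using information theory.
In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[Singh et~al.(1994)]{sjj}
S.~P. Singh, T.~Jaakkola, and M.~I. Jordan.
Learning without state-estimation in partially observable Markovian decision processes.
In \emph{International Conference on Machine Learning}, 1994.

\bibitem[van de Geer(2000)]{vdg}
S.~van de Geer.
\emph{Empirical Processes in M-Estimation}.
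Cambridge University Press, 2000.

\bibitem[Yang-Zhao and Ng(2024)]{yn}
S.~Yang-Zhao and K.~S. Ng.
Privacy preserving reinforcement learning for population processes.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2406.17649.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Utility Analysis Proofs}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:lemma}

\begin{proof}
Let $d=\Mech(x)-x$. Both claims hold if $d=0$, so suppose $d\ne0$. Since $x$ is itself a candidate for the nearest point, $\norm{\eta-d}_2^2\le\norm{\eta}_2^2$. Expanding the square,
\[
\norm{d}_2^2\le2\langle d,\eta\rangle\le2\norm{d}_1\norm{\eta}_\infty .
\]
The coordinates of $d$ are multiples of $1/N$, so $\norm{d}_2^2\ge\norm{d}_1/N$. This forces $\norm{\eta}_\infty\ge1/(2N)$, proving (a). By Cauchy--Schwarz, $\norm{d}_2^2\ge\norm{d}_1^2/K$, proving (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

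\begin{proof}
Subtracting the two Bellman equations gives
\[
Q^*-\tilde Q^*=\gamma(P-\tilde P)V^*+\gamma\tilde P(V^*-\tilde V^*).
\]
Put $f=(1-\gamma)V^*/r_{\max}$, which takes values in $[0,1]$. As $\norm{V^*-\tilde V^*}_\infty\le\norm{Q^*-\tilde Q^*}_\infty$, we get
\begin{equation}\label{eq:bellman}
\norm{Q^*-\tilde Q^*}_\infty\le B\max_{s,a}\abs{\tilde P_{sa}f-P_{sa}f}\le B.
\end{equation}
Fix $s$ and $a$. Draw $X\sim\nu_\pi(\cdot\mid a)$, privatize it with independent noise $\eta$, and let $E$ be the event $\Mech(X)=s$. Define $g:\St\to[0,1]$ by $g(y)=\E f(\Mech(y))$. By \eqref{eq:bayes} and \eqref{eq:Ptilde}, $\tilde P_{sa}f=\E[P_{Xa}g\mid E]$, so
\begin{equation}\label{eq:split}
\tilde P_{sa}f-P_{sa}f
=\underbrace{\E\big[P_{Xa}(g-f)\mid E\big]}_{\text{next state}}
+\underbrace{\E\big[(P_{Xa}-P_{sa})f\mid E\big]}_{\text{current state}}.
\end{equation}

\medskip\noindent\textbf{The next state.}
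By Lemma~\ref{lem:proj}(a) and \eqref{eq:tail}, every $y\in\St$ satisfies
\begin{equation}\label{eq:next}
\abs{g(y)-f(y)}\le\Pa(\Mech(y)\ne y)\le Ke^{-\epsilon/4}.
\end{equation}

\medskip\noindent\textbf{The current state.}
On $E$, Assumption~\ref{ass:lip} and Lemma~\ref{lem:proj}(b) give
\[
\abs{(P_{Xa}-P_{sa})f}=\abs{(P_{Xa}-P_{sa})(f-\tfrac12)}\le\tfrac L2\norm{X-s}_1\le LK\norm{\eta}_\infty .
\]
Summing $\nu_\pi(x\mid a)\le H\tilde\nu_\pi(s\mid a)=H\,\Pa(E)$ over $x$ shows that $1/\Pa(E)\le H\abs{\St}$. By \eqref{eq:tail}, therefore, $\Pa(\norm{\eta}_\infty\ge t\mid E)\le KH\abs{\St}e^{-N\epsilon t/2}$, and
\[
\E\big[\norm{\eta}_\infty\mid E\big]\le\int_0^\infty\min\big\{1,\,KH\abs{\St}e^{-N\epsilon t/2}\big\}\,dt=\frac{2}{N\epsilon}\log\big(eKH\abs{\St}\big).
\]
Substituting the two estimates into \eqref{eq:split}, and the result into \eqref{eq:bellman}, proves \eqref{eq:sharp}.

\medskip\noindent\textbf{From \eqref{eq:sharp} to \eqref{eq:main}.}
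Let $\tau=\epsilon/(2\sqrt{2K})$. If $\tau\le1$, then $2\sqrt Ke^{-\tau}\ge2\sqrt2/e>1$ and we are done. Otherwise put $m=\sqrt{K/2}\ge1$. Then $\epsilon/4=m\tau$ and $m\le e^{m-1}\le e^{(m-1)\tau}$, so
\[
Ke^{-\epsilon/4}=\sqrt{2K}\,m\,e^{-m\tau}\le\sqrt{2K}\,e^{-\tau}.
\]
Also $\epsilon\ge2\sqrt K$, $eK\le e^{K}$ and $\abs{\St}\le(N+1)^K\le e^{K\sqrt N}$, so
\[
\frac{2LK}{N\epsilon}\log\big(eKH\abs{\St}\big)\le\frac{L\sqrt K}{N}\big(2K\sqrt N+\log H\big).
\]
Adding the last two displays gives \eqref{eq:main}.
\end{proof}

\begin{remark}
If the factor $HC_{\max}$ is allowed on every term of \eqref{eq:target}, the current state can be handled in one line, without Lemma~\ref{lem:proj}(b) or Assumption~\ref{ass:lip}. By \eqref{eq:bayes} and \eqref{eq:next}, the second term of \eqref{eq:split} has absolute value at most
\[
\Pa(X\ne s\mid E)\le HC_{\max}\sum_{x\ne s}P_\Mech(x\mid s)\le HC_{\max}Ke^{-\epsilon/4}.
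\]
The same two cases for $\tau$ then give $\norm{Q^*-\tilde Q^*}_\infty\le2B(1+HC_{\max})\sqrt Ke^{-\tau}$.
\end{remark}

\end{document}
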